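# Topology Sets the Optimal Constraint Violation of Lipschitz Any-Step Flow Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Terminal alignment trains one flow map to respect constraints under every sampling schedule. We determine how far violation can be reduced when the network is $L$-Lipschitz in its state and condition. We assume a Lipschitz constraint, compactly supported feasible data, conditions with a density bounded above and below on a regular domain, and a positive tolerance outside a countable set. A schedule with steps $h_j$ has gain $\Gamma=\prod_j(1+Lh_j)$, and the problem has a topological obstruction index $\kappa$. When $\kappa$ is finite, every sufficiently faithful sampler violates the constraint with probability $\Omega(\Gamma^{-\kappa})$. For large $L$ and sufficient state dimension, a single flow map attains this rate at any fixed fidelity, for all schedules whose first step is at least $(\log L)/L$. The best exactly consistent maps remain at $\Theta(L^{-\kappa})$. We also prove a sharp direct product theorem. Under the same conditions, the optimal probability of satisfying $n$ independent tasks at once is $\exp(-\Theta(n\Gamma^{-\kappa_0}))$, where $\kappa_0$, assumed finite, is the index without a fidelity requirement. For a robot passing a ball in $\mathbb R^w$, both indices equal $w-1$. These results concern what flow maps can represent, and make no claim about the convergence of training.

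## 1 Introduction

A generated trajectory or physical field is useful only if it satisfies its constraints. Anonymous (2026) train this property into a flow map, using terminal feedback together with a consistency loss that carries the improvement across sampling schedules. Their analysis bounds the difference in terminal loss between two schedules. It does not bound the violation itself, which remains positive in their experiments.

This leaves three questions. How small can any alignment method make the violation without losing the data distribution? Does one model for all schedules do worse than a separate model for each? What happens when a sample must satisfy many constraints at once, as in multi-robot planning?

We answer these questions for Lipschitz networks, under the assumptions of Section 3 and for problems with a finite obstruction index. The constructions also need a large Lipschitz budget and sufficient state dimension. Our contributions are:

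▷ **The optimal violation rate.** At high fidelity, the violation probability is at least of order $\Gamma^{-\kappa}$. Here $\Gamma$ is the gain of the schedule, and $\kappa$ is the first dimension in which feasible outputs cannot be chosen continuously through prescribed data points.

▷ **One map across schedules.** A single flow map matches this bound up to a constant for all schedules whose first step is at least $(\log L)/L$. On the remaining schedules it loses at most a further factor $L^{\kappa/2}$. With a fixed number $K$ of equal steps it reaches $\Theta(L^{-\kappa K})$, while exact consistency limits every schedule to $\Theta(L^{-\kappa})$.

▷ **A sharp direct product theorem.** A network that sees $n$ independent tasks could try to make their failures coincide. We prove that this gains at most a constant factor in the logarithm of the success probability. This bound needs no fidelity assumption.

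**Table 1: Results on the feasibility of continuous generators and planners.**

| Work | Setting | Violation lower bound | Construction | Across schedules |
|---|---|---|---|---|
| Tanielian et al. (2020); Salmona et al. (2022) | Separated modes | ✓ | – | – |
| Issenhuth et al. (2023) | Separated balls | ✓ | ✓ | – |
| Farber (2003) | Motion planning | Qualitative | – | – |
| Anonymous (2026) | Differentiable penalties | – | Empirical | Bounds differences |
| This paper | Conditional Lipschitz constraints | ✓ | Matching | ✓ |

## 2 Related Work

**Constrained flows and any-step alignment.** Flow maps learn finite-time transitions, often by self-distillation (Boffi et al., 2025). They can be aligned with terminal objectives (Mammadov et al., 2026; Anonymous, 2026), and other flow methods target a prescribed violation probability (Huan et al., 2026; Wang et al., 2026). Our lower bounds apply to any resulting Lipschitz sampler, however it was trained.

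**Limits of push-forward models.** Gaussian isoperimetry forces a Lipschitz generator to place mass between separated modes (Tanielian et al., 2020; Salmona et al., 2022). Salmona et al. also observe that multi-step models can avoid this limitation. Issenhuth et al. (2023) construct near-optimal generators for separated balls, and Tam et al. (2026) prove gradient lower bounds for multimodal targets. Cornish et al. (2020) give qualitative topological obstructions for bi-Lipschitz flows. The unconditional one-step rate $1/L$ is therefore known, and is the simplest case of Theorem 1. For conditional problems, Farber (2003) showed that a continuous motion planner exists only on a contractible configuration space. We measure how often such obstructions make a Lipschitz planner fail.

**Sources of the techniques.** Randomly translated skeleta go back to Federer & Fleming (1960) and are central to the topology of Sobolev maps (Bethuel, 1991; Hang & Lin, 2003). Averaging a map of small mean oscillation follows Brezis & Nirenberg (1995). Our transport lemma keeps the Jacobian term in the transport proof of entropy inequalities (Talagrand, 1996; Cordero-Erausquin, 2002). The direct product question resembles parallel repetition and foam problems, where correlating failures does give a square-root saving (Raz, 2011; Kindler et al., 2008). Theorem 2 rules out such a saving here.

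## 3 Flow Maps with Conditional Constraints

The condition $c$ lies in $B\subset\mathbb R^m$, which is a box or the closure of a bounded open set with smooth boundary. Its density is bounded above and away from zero on $B$. Unconditional generation is the case $m=0$, where $B=\operatorname{int}B$ is a point. The data pair $(X,c)$ has compact support $S\subset\mathbb R^d\times B$. In particular, every $c\in B$ occurs in some point of $S$.

Violation is measured by a 1-Lipschitz function $\nu:\mathbb R^d\times\mathbb R^m\to[0,\infty)$ that vanishes on $S$. An example is the distance to the set of feasible pairs. We fix a tolerance $\delta>0$.

An **$L$-Lipschitz flow map** is a family

$$T(x,c;s,t)=x+(t-s)\,u(x,c;s,t),\qquad 0\le s<t\le1,$$

with $u$ being $L$-Lipschitz in $(x,c)$ for the Euclidean norm. It is **consistent** if the transition from $s$ to $t$, followed by that from $t$ to $t'$, always equals the transition from $s$ to $t'$.

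A schedule $\mathcal P=(0=t_0<\dots<t_K=1)$ has steps $h_j=t_j-t_{j-1}$. Composing its transitions gives a generator $G_{\mathcal P}(z,c)$. The map $(z,c)\mapsto(G_{\mathcal P}(z,c),c)$ has Lipschitz constant at most the **gain**

$$\Gamma_{\mathcal P}=\prod_{j=1}^K(1+Lh_j)\in[1+L,\;e^L].$$

For $Z\sim N(0,I_d)$ independent of $c$, define the violation probability and the distribution error by

$$V_{\mathcal P}=\Pr\big[\nu(G_{\mathcal P}(Z,c),c)>\delta\big],\qquad
\mathcal W_{\mathcal P}^2=\mathbb E_c\,W_2^2\big(\mathrm{Law}(G_{\mathcal P}(Z,c)\mid c),\,\mathrm{Law}(X\mid c)\big).$$

Constants $b,C>0$ may change from line to line. They depend on the single-task problem and on the requested fidelity, but never on $L$, the schedule, or the number of tasks.

## 4 Obstructions and Any-Step Rounding

### 4.1 Two obstruction indices

A **test** is a continuous map $f:Y\to\operatorname{int}B$ from a compact polyhedron, together with finitely many **marks** $(y_i,x_i)$. The points $y_i\in Y$ are distinct, and $(x_i,f(y_i))\in S$. A **$\delta$-lift** of the test is a continuous $\sigma:Y\to\mathbb R^d$ with

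$$\nu(\sigma(y),f(y))<\delta\ \text{ for all }y\in Y,\qquad \sigma(y_i)=x_i .$$

Let $\kappa(\delta)$ be the least dimension of $Y$ among tests with no $\delta$-lift. Let $\kappa_0(\delta)$ be the same quantity for tests without marks. Either index is $\infty$ if no such test exists. Zero-dimensional tests always lift, so $1\le\kappa\le\kappa_0$.

We call $\delta$ **regular** if both indices are constant near $\delta$. Both are nondecreasing and integer-valued or infinite, so all but countably many tolerances are regular.

### 4.2 Rounding across sampling schedules

The construction rests on one family of maps. For a mesh $\eta>0$ and $a\ge1$, set

$$R_a\big(\eta(j+\vartheta)\big)=\eta\Big(j+\frac1\pi\arctan\frac{\tan\pi\vartheta}{a}\Big),\qquad j\in\mathbb Z,\ |\vartheta|<\tfrac12,\tag{1}$$

and let $R_a$ fix the points of $\eta(\mathbb Z+\frac12)$. On vectors, $R_a$ acts coordinatewise. Its derivative is $a/(a^2\cos^2\pi\vartheta+\sin^2\pi\vartheta)\in[1/a,a]$. Hence

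$$\operatorname{Lip}(R_a-\mathrm{id})\le a-1,\qquad R_a\circ R_{a'}=R_{aa'}.\tag{2}$$

A step of length $h$ can thus afford $R_{1+Lh}$, and any schedule composes these steps to $R_{\Gamma_{\mathcal P}}$. For an input with bounded density and support, the probability that $k$ coordinates remain far from the grid is $O(\Gamma_{\mathcal P}^{-k})$. Otherwise the state is near the $(k-1)$-skeleton of the grid, where a lift exists if $k\le\kappa$. Appendix A.3 adds short phases that encode the condition and decode the skeleton.

## 5 Violation and Joint-Feasibility Bounds

**Theorem 1 (Optimal violation across schedules).** *Let $\delta$ be regular and $\kappa=\kappa(\delta)<\infty$.*

*(i) There are $\varepsilon_0,b>0$ such that every $L$-Lipschitz flow map and every schedule with $\mathcal W_{\mathcal P}\le\varepsilon_0$ satisfy*
$$V_{\mathcal P}\ge b\,\Gamma_{\mathcal P}^{-\kappa}.$$

*Suppose also that $d\ge\max(m+1,2\kappa)$. For each $\varepsilon\in(0,\varepsilon_0]$ there is $C$ such that the following hold for all $L\ge C$.*

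*(ii) A single $L$-Lipschitz flow map has $\mathcal W_{\mathcal P}\le\varepsilon$ for every schedule, and*
$$V_{\mathcal P}\le\begin{cases}C\,\Gamma_{\mathcal P}^{-\kappa}&\text{if }h_1\ge(\log L)/L,\\ C\,L^{\kappa/2}\,\Gamma_{\mathcal P}^{-\kappa}&\text{for every }\mathcal P.\end{cases}$$
*Its outputs under any two schedules differ by at most $2\varepsilon$ in $L^2$.*

*(iii) Among consistent $L$-Lipschitz flow maps with $\mathcal W_{\mathcal P}\le\varepsilon$, the infimum of $V_{\mathcal P}$ lies between $b(1+L)^{-\kappa}$ and $CL^{-\kappa}$, for every schedule.*

Part (i) allows a different network for each schedule. Sharing one network therefore costs only a constant factor when $h_1\ge(\log L)/L$. Exact consistency costs much more: a factor of order $L^{\kappa(K-1)}$ at $K$ equal steps, for fixed $K$. As the steps shrink to zero, the optimal violation becomes $e^{-\kappa L+O(\log L)}$.

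Now take $n$ tasks with independent conditions $c_1,\dots,c_n$. One $L$-Lipschitz flow map on $\mathbb R^{nd}$ sees all conditions and returns $(x_1,\dots,x_n)$. Its success probability is

$$\mathrm{Succ}_{\mathcal P}=\Pr\big[\nu(x_i,c_i)\le\delta\ \text{ for all }i\big].$$

**Theorem 2 (Direct product theorem).** *Let $\delta$ be regular and $\kappa_0=\kappa_0(\delta)<\infty$.*

*(i) There is $b>0$ such that, for every $n$, every $L$-Lipschitz flow map and every schedule,*
$$\mathrm{Succ}_{\mathcal P}\le\exp\big(-b\,n\,\Gamma_{\mathcal P}^{-\kappa_0}\big).$$
*More generally, the bound holds with $\Gamma\ge1$ in place of $\Gamma_{\mathcal P}$ for any generator that is $\Gamma$-Lipschitz in $(c_1,\dots,c_n)$ for each value of its independent random seed.*

*(ii) If $d\ge\max(m+1,2\kappa_0)$, there is $C$ such that, for all $n$ and $L\ge C$, a single $L$-Lipschitz flow map satisfies*
$$\mathrm{Succ}_{\mathcal P}\ge\exp\big(-C\,n\,\Gamma_{\mathcal P}^{-\kappa_0}\big)$$
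*for all schedules with $h_1\ge(\log L)/L$. If $\kappa=\kappa_0$, it can also have distribution error at most any fixed $\varepsilon>0$ on each task, with $C$ depending on $\varepsilon$.*

Under the hypotheses of (ii), a schedule can handle $\Theta(\Gamma_{\mathcal P}^{\kappa_0})$ tasks with success probability $1/2$, and no more. Beyond that point, rejecting whole samples becomes exponentially expensive: by a union bound, success probability $1/2$ requires at least $\frac12\exp(bn\Gamma_{\mathcal P}^{-\kappa_0})$ draws. Part (i) also covers discrete seeds, and it survives additional constraints that couple the tasks.

To prove (i), we transport the law of the conditions onto the success set. Entropy bounds the large part of the transport Jacobian in nuclear norm. This norm controls the sum of all $n$ diagonal blocks after composition with the generator. If the success set were too large, one block would therefore yield a continuous lift.

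## 6 Examples

Consider a robot in $\mathbb R^w$, $w\ge2$, that must avoid the unit ball. It starts at a fixed point $x_0$ with $|x_0|=3$, and its goal lies in $B=\{2\le|c|\le4\}$. The output consists of $J\ge2$ waypoints. Let $\nu=(1-\ell)_+$, where $\ell$ is the distance from the origin to the polygonal path $x_0,x_1,\dots,x_J,c$. The position of one robot relative to another obeys a constraint of the same form.

**Proposition 3 (Computing the indices).**

*(a) If every fiber $\{x:\nu(x,c)<\delta\}$, $c\in B$, is path connected, then $\kappa=\kappa_0$.*

*(b) If $m=0$, then $\kappa=1$ when $S$ meets two path components of $\{\nu<\delta\}$, and $\kappa=\infty$ otherwise.*

*(c) For the robot problem, $\kappa=\kappa_0=w-1$ for every $\delta\in(0,1)$ and all data satisfying Section 3.*

The Six Disks benchmark of Anonymous (2026), with $\nu$ the distance to the disks, has $\kappa=1$ for $\delta<1/4$. Both it and the robot problem meet the dimension requirement. For $n$ robots with independent goals and a fixed number $K$ of equal steps, the optimal success probability at large $L$ is

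$$\exp\Big(-\Theta\big(n\,(1+L/K)^{-K(w-1)}\big)\Big).$$

Thus a one-step or exactly consistent model can serve $\Theta(L)$ robots in the plane and $\Theta(L^2)$ in space.

## 7 Conclusion and Limitations

For Lipschitz flow maps in our setting, an integer obstruction index and the gain of the schedule determine the attainable order of feasibility. Sharing a network across schedules costs little, exact consistency can cost a great deal, and independent tasks compound at the full exponential rate.

The construction is not claimed to have small flow-matching or self-distillation loss, so whether training reaches these rates remains open. Its constants may be large in the single-task dimension and in $1/\varepsilon$. We do not determine the exact polynomial factor for very short first steps. We also do not obtain a direct product theorem for obstructions that arise only from fidelity. Finally, discontinuous operations such as projection onto a nonconvex set lie outside the lower bounds, which gives a reason to combine them with alignment.

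## A Proofs

### A.1 The lower bound for one task

*Proof of Theorem 1(i).* Write $G=G_{\mathcal P}$, $\Gamma=\Gamma_{\mathcal P}$ and $\xi(z,c)=\nu(G(z,c),c)$. By regularity, some $\kappa$-dimensional test has no $\delta_+$-lift, where $\delta_+>\delta$. Choose $\beta>0$ so that $\delta+5\beta<\delta_+$ and the closed $3\beta$-neighborhood of $f(Y)$ lies in $B$. Take a Lipschitz $f_1$ with $|f_1-f|\le\beta$. Take Lipschitz functions $\chi_i:Y\to[0,1]$ with disjoint supports and $\chi_i(y_i)=1$, and set $\chi_0=1-\sum_{i\ge1}\chi_i$.

For some $p>0$, each ball of radius $\beta/2$ about a point $(x_i,f(y_i))$ has data probability at least $4p$. Choose $R$ with $\Pr(|Z|>R)\le p$, and $\varepsilon_0$ with $4\varepsilon_0^2/\beta^2\le p$. Couple $G(Z,c)$ and $X$ optimally given $c$. By Markov's inequality, each set

$$A_i=\{(z,c):|z|\le R,\ |c-f(y_i)|\le\beta,\ |G(z,c)-x_i|\le\beta\}$$

has probability at least $2p$. Its volume is therefore bounded below independently of $G$. Put $A_0=\{|z|\le R\}\times\{|c|\le\beta\}$. Draw independent uniform points $a_i\in A_i$, and define

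$$F(y)=(0,f_1(y))+\chi_0(y)a_0+\sum_{i\ge1}\chi_i(y)\big[a_i-(0,f_1(y_i))\big].$$

The map $F$ is $C$-Lipschitz, and $F(y_i)=a_i$. Its noise component has norm at most $R$, and its condition component is within $3\beta$ of $f(y)$. At each $y$ some $\chi_i(y)$, $i\ge0$, is at least $1/2$, so $F(y)$ has density at most $C$. The density of $(Z,c)$ is bounded below on $\{|z|\le R\}\times B$. Consequently

$$\Pr[\xi(F(y))>\delta]\le CV_{\mathcal P}\qquad\text{for each }y\in Y.\tag{3}$$

For every draw, $\max_Y\xi\circ F>\delta+\beta$. Otherwise

$$\sigma(y)=G(F(y))+\sum_{i\ge1}\chi_i(y)[x_i-G(a_i)]$$

would match the marks and satisfy $\nu(\sigma,f)\le\delta+5\beta<\delta_+$.

The function $\xi\circ F$ is $C\Gamma$-Lipschitz, so it exceeds $\delta$ somewhere on a fixed $\beta/(C\Gamma)$-net of $Y$. Such a net needs only $C\Gamma^\kappa$ points. Summing (3) over it gives $1\le C\Gamma^\kappa V_{\mathcal P}$. □

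### A.2 The direct product bound

Let $M$ be a compact connected Riemannian manifold without boundary, of dimension $q$. Give $M^n$ the product metric and the normalized volume. Write $\|\cdot\|_*$ for the sum of singular values. We use three published facts.

**Optimal maps** (McCann, 2001; Cordero-Erausquin et al., 2001, Sections 3–4). Let $W\subset M^n$ have volume $e^{-\lambda}>0$. The quadratic optimal map from the uniform law on $M^n$ to the uniform law on $W$ is $\Phi_0(\theta)=\exp_\theta\nabla\psi(\theta)$. The potential $\psi$ is Lipschitz, and semiconvex in charts. For almost every $\theta$, it has an Alexandrov Hessian, the geodesic with initial velocity $\nabla\psi(\theta)$ is minimizing up to time one, $\Phi_0(\theta)$ is outside the cut locus of $\theta$, and

$$A:=H+\operatorname{Hess}\psi\succeq0,\qquad \det E\,\det A=e^{-\lambda}.\tag{4}$$

Here $H$ is the Hessian at $\theta$ of $\frac12\operatorname{dist}(\cdot,\Phi_0(\theta))^2$, and $E$ is the differential of $\exp_\theta$ at $\nabla\psi(\theta)$.

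**Comparison.** Both $H$ and $E$ are block diagonal. Put $d_i=\operatorname{dist}(\theta_i,\Phi_0(\theta)_i)$. Hessian and volume comparison on $M$ give a constant $C_0=C_0(M)$ with

$$H_i\preceq(1+C_0d_i^2)I,\qquad 0<\det E_i\le e^{C_0d_i^2}.\tag{5}$$

**Transport and entropy.** The manifold $M$ satisfies a logarithmic Sobolev inequality (Rothaus, 1981), whose constant is unchanged on $M^n$. The theorem of Otto & Villani (2000) then gives, with $C$ independent of $n$,

$$\int\sum_i d_i^2\le C\lambda.\tag{6}$$

**Lemma 4 (Smooth transport).** *There is $C=C(M)$ with the following property. Let $W\subset M^n$ be closed with volume $e^{-\lambda}>0$, let $U\supset W$ be open, and let $\zeta>0$. Then there are a smooth map $\Phi:M^n\to M^n$ and a measurable decomposition $D\Phi=P_0+P_1$ such that*

$$\|P_0\|_{\rm op}\le C,\qquad \int\Big(\|P_1\|_*+\operatorname{dist}(\theta,\Phi(\theta))^2\Big)\le C\lambda+\zeta,\qquad \operatorname{vol}\{\Phi\notin U\}\le\zeta.$$

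*Proof.* Multiply $\psi$ by a smooth partition of unity, mollify each piece in its chart at scale $\epsilon$, and add the results to get $\psi_\epsilon$. Each piece is Lipschitz and semiconvex. Thus $\nabla\psi_\epsilon\to\nabla\psi$ and $\operatorname{Hess}\psi_\epsilon\to\operatorname{Hess}\psi$ almost everywhere, and the Hessians have a lower bound independent of $\epsilon$. This bound may depend on $n$, and is used only to pass to limits.

Since $\int\operatorname{tr}\operatorname{Hess}\psi_\epsilon=0$, Fatou's lemma gives $\int\operatorname{tr}\operatorname{Hess}\psi\le0$. Let scalar functions act on the eigenvalues of symmetric matrices. By dominated convergence,

$$\int\operatorname{tr}(\operatorname{Hess}\psi_\epsilon-I)_+=-\int\operatorname{tr}\min(\operatorname{Hess}\psi_\epsilon,1)\ \longrightarrow\ -\int\operatorname{tr}\min(\operatorname{Hess}\psi,1).\tag{7}$$

We bound this limit. Put $s=\sum_id_i^2$. By (5), $\operatorname{Hess}\psi\succeq A-I-C_0\operatorname{diag}(d_i^2I)$. Subtracting a positive semidefinite matrix lowers the ordered eigenvalues by amounts that sum to its trace. Also, for $a>0$,

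$$-\min(a-1,1)\le-2\log a+(a-1).$$

This follows from $\log a\le a-1$ when $a\le2$, and from $2\log a\le a$ when $a\ge2$. Using (4) and (5),

$$\begin{aligned}-\operatorname{tr}\min(\operatorname{Hess}\psi,1)&\le-2\log\det A+\operatorname{tr}(A-I)+C_0qs\\&\le2\lambda+\operatorname{tr}\operatorname{Hess}\psi+2C_0(1+q)s.\end{aligned}$$

By (6), the limit in (7) is at most $C\lambda$.

Next, (4) and (5) give $\operatorname{Hess}\psi\succeq-C_1I$, where $C_1=1+C_0\operatorname{diam}(M)^2$. Write $\operatorname{Hess}\psi_\epsilon=N_0+N_1$, where $N_0$ has its eigenvalues clipped to $[-C_1,1]$. The negative part of $N_1$ tends to zero in $L^1$ by dominated convergence. Its positive part is controlled by (7). Hence $\limsup_{\epsilon\to0}\int\|N_1\|_*\le C\lambda$.

Take a smooth compactly supported $\chi$ that equals one on $[0,\operatorname{diam}M]$, and set

$$\Phi(\theta)_i=\exp_{\theta_i}\big(\chi(|\nabla_i\psi_\epsilon|)\,\nabla_i\psi_\epsilon\big).$$

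Then $D\Phi=J_0+J_1\operatorname{Hess}\psi_\epsilon$, where $J_0$ and $J_1$ are block diagonal. Their blocks are derivatives of one fixed map $TM\to M$, which equals the bundle projection outside a compact set. Their operator norms are therefore bounded in terms of $M$ alone. Set $P_0=J_0+J_1N_0$ and $P_1=J_1N_1$.

Finally, $\Phi\to\Phi_0$ almost everywhere, and $\Phi_0\in W\subset U$ almost everywhere. With (6), this gives all three claims for small $\epsilon$. □

*Proof of Theorem 2(i).* Put $k=\kappa_0$. Choose an unmarked $k$-dimensional test $f:Y\to\operatorname{int}B$ with no $\delta_+$-lift, where $\delta_+>\delta$. Passing to a component, assume $Y$ is connected. Choose $\beta>0$ so that $\delta+6\beta<\delta_+$ and the closed $2\beta$-neighborhood of $f(Y)$ lies in $B$.

**Passing to a manifold.** Embed $Y$ as a polyhedron in some $\mathbb R^q$. Take a compact connected neighborhood with smooth boundary that retracts onto $Y$, and let $M$ be its double. Give $M$ a metric that is Euclidean near one copy of $Y$. Folding and retracting extends $f$ to a continuous map $M\to f(Y)$. Choose a smooth $f_1$ on $M$ with $|f_1-f|\le\beta$.

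Let $\theta$ be uniform on $M$, and let $v$ be independent and uniform on the $\beta$-ball of $\mathbb R^m$. Then $f_1(\theta)+v$ has a bounded density supported in $B$. The law of $c$ is therefore a mixture containing this law with some weight $\alpha>0$.

Generate all conditions from this mixture. Fix the mixture labels, the shifts $v_i$, the remaining conditions, and the generator's seed. What remains is a uniform $\theta\in M^{n'}$, where $n'$ was drawn from $\mathrm{Bin}(n,\alpha)$. Let $W\subset M^{n'}$ be the closed set on which these $n'$ tasks succeed. We will prove

$$\operatorname{vol}(W)\le\exp(-bn'\Gamma^{-k}).\tag{8}$$

Averaging (8) then proves the theorem, because

$$\big(1-\alpha+\alpha e^{-b\Gamma^{-k}}\big)^n\le\exp\big(-\alpha(1-e^{-b})\,n\Gamma^{-k}\big).$$

**Selecting one task.** Assume $n'\ge1$ and $\operatorname{vol}(W)=e^{-\lambda}>0$. Extend the generator to all conditions by Kirszbraun's theorem if necessary, and mollify it with uniform error at most $\beta$. This gives a smooth $g:M^{n'}\to(\mathbb R^d)^{n'}$ with $\|Dg\|_{\rm op}\le C\Gamma$ and

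$$W\subset U:=\{\theta:\nu(g_i(\theta),f(\theta_i))<\delta+4\beta\ \text{ for all }i\}.$$

Apply Lemma 4 and put $h=g\circ\Phi$. Let $\Gamma e_i$ be the operator norm of the $i$th diagonal block of $Dg(\Phi)P_1$. Then

$$\|D_{\theta_i}h_i\|_{\rm op}\le\Gamma(C+e_i),\qquad\sum_ie_i\le C\|P_1\|_*.\tag{9}$$

For the second inequality, expand $P_1$ by singular values. A term $uv^\top$ with unit vectors contributes at most

$$\sum_i|(Dg\,u)_i|\,|v_i|\le|Dg\,u|\,|v|\le C\Gamma$$

to the sum of the block norms.

Define $F_i=e_i+\operatorname{dist}(\theta_i,\Phi(\theta)_i)^2+\mathbf 1\{\Phi\notin U\}$. By Lemma 4, (9) and Fubini's theorem, we can fix an index $i$ and all coordinates other than $\theta_i$ so that

$$\int_MF_i\,d\theta_i\le e_*:=C(\lambda/n'+\zeta).$$

From now on, $F_i$, $h_i$ and $\Phi_i$ are functions of $\theta_i\in M$ alone.

**Averaging to a lift.** Choose $\varrho>0$ so that the metric is Euclidean within distance $\varrho$ of $Y$, and $f$ varies by at most $\beta$ over distance $\varrho$. Let $r=r_0/\Gamma$, where $r_0\le\varrho/(9\sqrt q)$ is a small constant fixed below. Write $Q(y)$ for the cube of side $r$ centered at $y$.

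An $r$-net of $Y$ gives at most $Cr^{-k}$ cubes of side $3r$ such that each $Q(y)$, $y\in Y$, lies in one of them. Translate them all by a uniform vector $\omega$ in the ball of radius $\varrho/3$. The expected sum of the integrals of $F_i$ over the translated cubes is at most $Cr^{q-k}e_*$. Hence some $\omega$ satisfies

$$\operatorname{avg}_{Q(y+\omega)}F_i\le Cr^{-k}e_*\qquad\text{for every }y\in Y.\tag{10}$$

Suppose the right side of (10) is at most $\min(1/4,\varrho^2/36)$. Define the continuous map $\sigma(y)=\operatorname{avg}_{Q(y+\omega)}h_i$. The $L^1$ Poincaré inequality on a cube and (9) give

$$\operatorname{avg}_{Q(y+\omega)}|h_i-\sigma(y)|\le Cr\Gamma=Cr_0.$$

Fix $r_0$ so that this is at most $\beta/4$. By Markov's inequality, each of the events

$$|h_i-\sigma(y)|>\beta,\qquad\operatorname{dist}(\theta_i,\Phi_i)>\varrho/3,\qquad\Phi\notin U$$

occupies at most a quarter of the cube. At a point outside all three, $\operatorname{dist}(\Phi_i,y)\le\varrho$, and so

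$$\nu(\sigma(y),f(y))\le\nu(h_i,f(\Phi_i))+2\beta<\delta+6\beta<\delta_+.$$

Thus $\sigma$ is a $\delta_+$-lift, which is a contradiction. It follows that $e_*\ge b\Gamma^{-k}$. Letting $\zeta\to0$ gives $\lambda\ge bn'\Gamma^{-k}$, which is (8). □

### A.3 One flow map for all schedules

The first lemma is a Lipschitz form of standard general position and isotopy extension.

**Lemma 5 (Decoding a skeleton).** *Let $Y\subset\mathbb R^d$ be a compact polyhedron of dimension at most $k-1$, with $d\ge2k$. Let $\sigma:Y\to\mathbb R^d$ be continuous, and let $\beta>0$. There is a time-dependent field on $\mathbb R^d$, uniformly Lipschitz in space, whose time-one map $\Psi$ satisfies $|\Psi-\sigma|\le\beta$ on $Y$.*

*Proof.* Triangulate $Y$ so finely that linear interpolation of $\sigma$ has error at most $\beta/2$. A placement $p$ of the vertices in $\mathbb R^d$ defines a map $\iota_p$ that is linear on each simplex. We have $\operatorname{Lip}(\iota_p-\iota_{p'})\le C|p-p'|$. An injective piecewise linear map of a compact polyhedron is bi-Lipschitz. So the placements with injective $\iota_p$ form an open set, on which $\operatorname{Lip}(\iota_p^{-1})$ is locally bounded.

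The map $\iota_p$ is injective if every set of at most $2k$ placed vertices is affinely independent. This fails only on finitely many algebraic sets of codimension at least $d-2k+2\ge2$. Their complement is dense and path connected. Hence a path of injective placements joins the inclusion of $Y$ to a map within $\beta$ of $\sigma$.

Subdivide this path finely. Consecutive maps then satisfy $\iota_{p_{j+1}}=(\mathrm{id}+w_j)\circ\iota_{p_j}$, with $w_j$ being $\frac12$-Lipschitz on $\iota_{p_j}(Y)$. Extend $w_j$ to $\mathbb R^d$ by Kirszbraun's theorem. The bijections $\mathrm{id}+\tau w_j$, $0\le\tau\le1$, form the flow of the 1-Lipschitz field $w_j\circ(\mathrm{id}+\tau w_j)^{-1}$. Concatenate these flows and rescale time. □

*Proof of Theorem 1(ii).* Put $k=\kappa$ and choose $\delta_-<\delta$ with $\kappa(\delta_-)=k$. Choose $\beta\in(0,1)$ with

$$\delta_-+5\beta\le\delta,\qquad 9\beta^2+\beta^2(2\beta+\operatorname{diam}S)^2\le\varepsilon^2/2.$$

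**Step 1: a decoder independent of $L$.** There is a measurable $G^*:\mathbb R\times B\to\mathbb R^d$ such that $(G^*(Z_1,c),c)$ has the data law. By Lusin's theorem, there is a compact $\mathcal K\subset\mathbb R\times\operatorname{int}B$, of probability at least $1-\beta^2$, on which $G^*$ is continuous and $(G^*,c)\in S$. Take an integer $R$ with $\mathcal K\subset[-R,R]\times B$.

Pushing inward near $\partial B$ gives a continuous map $\mathsf r$ from a neighborhood of $B$ into $\operatorname{int}B$. We choose it to move points by at most $\beta$ and to fix all conditions occurring in $\mathcal K$.

Let $\eta$ be the reciprocal of a large integer. Consider the closed cubes of the grid $\eta\mathbb Z^{m+1}$ that come within distance $\eta/4$ of $[-R,R]\times B$. Let $Y$ be the union of their faces of dimension at most $k-1$. Write its points as $y=(y_0,y')$, with $y'\in\mathbb R^m$.

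Call a vertex $v$ *anchored* if some $(z_v,c_v)\in\mathcal K$ lies within sup-distance $\eta$ of it, and fix such a point. Take continuous functions $\chi_v:Y\to[0,1]$ with disjoint supports and $\chi_v(v)=1$. Define

$$f(y)=\mathsf r\Big(y'+\sum_{v\text{ anchored}}\chi_v(y)(c_v-v')\Big).$$

Take $\eta$ so small that $f$ is defined, $2\sqrt m\,\eta\le\beta$, and $G^*$ varies by at most $\beta$ between points of $\mathcal K$ within sup-distance $2\eta$. Then $|f(y)-y'|\le2\beta$, and $f(v)=c_v$ at anchored vertices.

Mark each anchored vertex with $G^*(z_v,c_v)$. Mark every other vertex with any $x$ such that $(x,f(v))\in S$. This test has dimension below $k$, so it has a $\delta_-$-lift $\sigma$. Identify $Y$ with $Y\times\{0\}\subset\mathbb R^d$. Lemma 5 gives $\Psi$, generated by a field with Lipschitz constant $\ell_0$.

**Step 2: the transitions.** Split $[0,1]$ into four consecutive windows of lengths

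$$\tau_1=\frac{\log(C_1\sqrt L)}L,\qquad\tau_2=\frac1L,\qquad\tau_3=1-\tau_1-\tau_2-\tau_4,\qquad\tau_4=\frac{e^{\ell_0}}L,$$

where $C_1=8\sqrt k/\eta$. For large $L$, we have $\tau_1\le\frac34(\log L)/L$ and $\tau_3\ge\frac12$. Let $\Pi$ be the projection onto $[-R,R]\times\{0\}\subset\mathbb R^d$.

Let $o_1,\dots,o_4$ be the lengths of the overlaps of $[s,t]$ with the four windows. The transition $T(\cdot,c;s,t)$ applies these maps in order:

1. the contraction $x\mapsto\Pi x+e^{-Lo_1}(x-\Pi x)$;
2. the shift $x\mapsto x+Lo_2\,(0,c,0)$, which acts on coordinates $2,\dots,m+1$;
3. the rounding map $R_a$ of (1), with $a=\dfrac{1+L(o_2+o_3+o_4)}{(1+Lo_2)(1+Lo_4)}$;
4. the flow generating $\Psi$, rescaled to the fourth window and run over its overlap with $[s,t]$.

If $o_2o_4>0$, then $o_3\ge\frac12$, while $L^2o_2o_4\le e^{\ell_0}$. So $a=1$ when $o_3=0$, and for large $L$,

$$a\ge1+L'o_3,\qquad L':=L/(4+4e^{\ell_0}).\tag{11}$$

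View each map as acting on $(x,c)$, and write $\ell(F)=\operatorname{Lip}(F-\mathrm{id})$. Then $\ell(F\circ F')\le\ell(F)\operatorname{Lip}(F')+\ell(F')$. The four maps have $\ell$ at most $Lo_1$, $Lo_2$, $a-1$ and $e^{\ell_0o_4/\tau_4}-1\le Lo_4$. The last three therefore compose to a map with

$$1+\ell\le(1+Lo_2)\,a\,(1+Lo_4)=1+L(o_2+o_3+o_4).$$

The first map is 1-Lipschitz, so the full transition has $\ell\le L(t-s)$. Thus $T$ is an $L$-Lipschitz flow map.

Because the windows are ordered, (2) shows that every schedule produces

$$G_{\mathcal P}(Z,c)=\Psi(R_A\xi),\qquad \xi=\Pi Z+\frac{Z-\Pi Z}{C_1\sqrt L}+(0,c,0),\tag{12}$$

where $A$ is the product of the values of $a$ over its steps. The denominators of these values have product at most $e^{L(\tau_2+\tau_4)}\le C$. The numerators have product at least $1+L/2$, and also at least $e^{-L\tau_1}\Gamma_{\mathcal P}$. If $h_1\ge(\log L)/L$, only the first step meets the first window, and at least a quarter of that step lies outside it. Hence

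$$A\ge bL,\qquad A\ge b\,\Gamma_{\mathcal P}/\sqrt L,\qquad A\ge b\,\Gamma_{\mathcal P}\ \text{ if }h_1\ge(\log L)/L.\tag{13}$$

**Step 3: violation.** Let $\Omega=\{|Z|\le C_1\sqrt L\,\eta/4\}$. Since $\mathbb Ee^{|Z|^2/4}=2^{d/2}$, we have $\Pr(\Omega^c)\le2^{d/2}e^{-kL}$. On $\Omega$, the point $\xi$ is within $\eta/4$ of $\Pi Z+(0,c,0)$.

Choose $\varrho>0$ with $\operatorname{Lip}(\Psi)\sqrt d\,\varrho\le\beta$. Call a coordinate of $\xi$ *unresolved* if it lies within $\eta^2/(\pi^2\varrho A)$ of $\eta(\mathbb Z+\frac12)$. By (1) and the inequality $\cot x\le1/x$, the map $R_A$ sends every resolved coordinate to within $\varrho$ of its nearest grid value.

For large $L$, the unresolved radius is below $\eta/4$. On $\Omega$, the last $d-m-1$ coordinates are then resolved, with nearest grid value zero. The first coordinate is resolved if $|Z_1|>R$, and equals $Z_1$ otherwise. Given $Z$, the next $m$ coordinates are a translate of $c$, which has bounded density and support. Therefore

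$$\Pr(\Omega\text{ holds and at least }j\text{ coordinates are unresolved})\le CA^{-j}.\tag{14}$$

Suppose $\Omega$ holds and fewer than $k$ coordinates are unresolved. In $R_A\xi$, replace the resolved coordinates by their nearest grid values. Since $R_A$ preserves grid cubes, this gives a point $y\in Y$ with $|y-R_A\xi|\le\sqrt d\,\varrho$ and $|y'-c|\le\beta$. Hence

$$|G_{\mathcal P}-\sigma(y)|\le2\beta,\qquad|f(y)-c|\le3\beta,\qquad\nu(G_{\mathcal P},c)<\delta_-+5\beta\le\delta.$$

So $V_{\mathcal P}\le Ce^{-kL}+CA^{-k}$. Together with (13) and $\Gamma_{\mathcal P}\le e^L$, this proves both violation bounds.

**Step 4: fidelity.** By (13) and (14), outside an event of probability $C/L$, the event $\Omega$ holds and all coordinates are resolved. The point $y$ is then a vertex.

If $(Z_1,c)\in\mathcal K$, this vertex is within sup-distance $\eta$ of $(Z_1,c)$. It is therefore anchored, and $|G_{\mathcal P}-G^*|\le3\beta$. The case $(Z_1,c)\notin\mathcal K$ has probability at most $\beta^2$. In that case $|G_{\mathcal P}-G^*|\le2\beta+\operatorname{diam}S$ almost surely, because all vertices are marked with data points.

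By (12), $|G_{\mathcal P}|\le C(1+|Z|)$. Applying Cauchy–Schwarz on the exceptional event gives

$$\mathbb E|G_{\mathcal P}(Z,c)-G^*(Z_1,c)|^2\le\varepsilon^2/2+C/\sqrt L\le\varepsilon^2$$

for large $L$. Thus $\mathcal W_{\mathcal P}\le\varepsilon$. Since $G^*$ does not depend on the schedule, any two schedules agree within $2\varepsilon$ in $L^2$. □

*Proof of Theorem 1(iii).* Under consistency, every schedule gives the one-step generator. Part (i) then gives the lower bound.

For the upper bound, replace $a$ in Step 2 by $(1+L')^{o_3}$. This lies between $1$ and $1+L'o_3$, so (11) preserves the Lipschitz bound. It is multiplicative over adjacent intervals, so the flow map is consistent. Now $A=(1+L')^{\tau_3}\ge bL$, since $1-\tau_3=O((\log L)/L)$. Steps 3 and 4 give $V_{\mathcal P}\le CL^{-\kappa}$ and $\mathcal W_{\mathcal P}\le\varepsilon$. □

*Proof of Theorem 2(ii).* Steps 1–3 remain valid with $k=\kappa_0$ and no marks. If $\kappa=\kappa_0$, keep the marks and Step 4. Apply the resulting map to each task separately, with independent noise. The joint flow map is $L$-Lipschitz. For large $L$ we have $V_{\mathcal P}\le\frac12$, so its success probability is

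$$(1-V_{\mathcal P})^n\ge e^{-2nV_{\mathcal P}}\ge\exp\big(-Cn\Gamma_{\mathcal P}^{-\kappa_0}\big).\qquad\square$$

### A.4 Computing the indices

*Proof of Proposition 3.* **(a)** Let $\sigma$ lift a test with its marks ignored. Join $\sigma(y_i)$ to $x_i$ by a path $\gamma_i$ in the fiber over $f(y_i)$. Near $y_i$, replace $\sigma(y)$ by

$$\gamma_i(\chi_i(y))+\sigma(y)-\sigma(y_i),$$

where $\chi_i:Y\to[0,1]$ is continuous and equals one at $y_i$. The maximum of $\nu(\cdot,f(y_i))$ along $\gamma_i$ is below $\delta$. If the supports of the $\chi_i$ are small enough, the result is therefore a lift that matches the marks.

**(b)** If $S$ meets two components, mark the two ends of an interval with points from each. This test has no lift. Otherwise, apply the modification in (a) to a constant map with value in $S$.

**(c)** Take the inclusion of the sphere $\{|c|=3\}$ as an unmarked test. The paths of a lift would contract this sphere to $x_0$ inside $\mathbb R^w\setminus\{0\}$, which is impossible. So $\kappa_0\le w-1$. This settles $w=2$, and we now assume $w\ge3$.

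Let $f:Y\to\operatorname{int}B$ with $\dim Y\le w-2$. Project $f$ onto the $(w-1)$-dimensional space $x_0^\perp$. By piecewise linear approximation and a small generic translation, there is a nowhere vanishing $g:Y\to x_0^\perp$ within $1/10$ of this projection. Then $e=g/|g|$ satisfies $\langle e,x_0\rangle=0$ and $\langle e,f\rangle\ge-1/10$. Put every waypoint at $2e(y)$. For $v\in\{x_0,f(y)\}$ and $t\in[0,1]$,

$$|(1-t)v+2te|^2\ge4(1-t)^2+4t^2-\tfrac25t(1-t)>1.$$

This gives a lift, so $\kappa_0=w-1$.

By (a), it remains to show that each fiber $\mathcal F$ is path connected. Let $O$ be the closed ball of radius $1-\delta$ about the origin. For $v\in\{x_0,c\}$, the points $x$ whose segment to $v$ meets $O$ form the closed convex set $O+\mathcal C_v$. Here $\mathcal C_v=\{t(o-v):t\ge0,\ o\in O\}$ is a circular cone with connected complement. Since $O+\mathcal C_v$ contains the origin, scaling all waypoints by any $\lambda\ge1$ preserves $\mathcal F$.

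Let $\mathcal A$ consist of the tuples of nonzero waypoints with $x_1\notin\mathcal C_{x_0}$, $x_J\notin\mathcal C_c$, and no $x_{j+1}$ a negative multiple of $x_j$ for $1\le j<J$. This is a connected open set with finitely many relatively closed submanifolds of codimension $w-1\ge2$ removed. Hence $\mathcal A$ is path connected.

We have $\mathcal F\subset\mathcal A$, and each point of $\mathcal A$ enters the open set $\mathcal F$ after sufficient scaling. By compactness, one scale works along any given path in $\mathcal A$. Any two points of $\mathcal F$ can therefore be joined by scaling up, following a scaled path, and scaling down. □
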